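# Conditional spline flows are identifiable causal models

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery from multivariate time series increasingly relies on normalizing flows to model complex noise. FANTOM, a recent method for series with several regimes, has identifiability guarantees for location-scale models. However, it fits a much larger class, in which a conditional spline lets every instantaneous parent reshape the noise. This class approximates every density in every causal order, and such flexibility is usually taken to rule out identifiability. We prove that the class is nevertheless identifiable, with no exceptional cases. For any number of variables and bins, and for arbitrary continuous hypernetworks, the distribution determines the graph and the mechanisms. If a parent-dependent scale is added, only conditionally Gaussian edges can obstruct identifiability. For two variables we classify all reversible piecewise rational flows: they are the Gaussian copula models. The reason is algebraic, and the result fails for piecewise rational maps written from the noise to the data.

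## 1 Introduction

Any density can be factorized in any order of its variables. Orienting instantaneous links in a multivariate time series (MTS) therefore requires a restriction on the mechanisms. Rahmani and Frossard [1] restrict them to location-scale structural equation models (SEMs), in which the parents shift and rescale a noise of fixed law.

The likelihood of their method FANTOM is more flexible than this theory. Each residual is mapped to a standard Gaussian by a conditional spline flow [2], with up to 128 bins. A hypernetwork computes the spline from both lagged and instantaneous parents, so a parent can change the whole shape of the noise. This raises a basic question: *is the graph identifiable in the class that is actually fitted?*

One would expect not. Khemakhem et al. [3] keep their flows affine on the ground that universal approximators cannot identify a causal order. Rhino [5], on which FANTOM builds, removes the instantaneous parents from its spline hypernetwork.

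We show that the answer is yes. Our contributions are the following:

- We prove that conditional spline SEMs with a common tail scale are always identifiable. We assume no nonlinearity, non-Gaussianity, faithfulness or genericity. With arbitrary tail scales, it suffices that no instantaneous edge is conditionally Gaussian.
- We classify the bivariate densities that are piecewise rational flows in both orders, and the pairs of spline conditionals that are compatible.
- We locate the limits of these results. The class is dense for every order, and identifiability can fail when the inverse of the flow, rather than the flow, is piecewise rational.

**Related work.** Identifiability is known, under various conditions, for additive noise [6], equal-variance linear Gaussian models [7], affine flows [3], location-scale noise [8, 9] and some parametric conditional families [10]. None of these classes is dense in the set of all densities. For general invertible mechanisms, Xi et al. [11] give a differential equation involving both candidate models, and they leave a general analysis open. Hulsman et al. [12] identify Markov switching regimes with instantaneous effects and rely on existing causal theory within each regime. To our knowledge, no earlier result identifies the causal order in a class of flows that is dense for every order.

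We borrow several ideas. Reducing to two variables follows the strategy of [6]. Our tail computation adapts the classical derivation of densities with normal conditionals [13]. One step uses Euler's integration of the addition equation for elliptic integrals. Our counterexample uses the radius-dependent rotation of Hyvärinen and Pajunen [4].

## 2 Problem formulation

**Notation.** We write $\varphi$ for the standard normal density and $\boldsymbol x_{<t}=(\boldsymbol x_{t-L},\dots,\boldsymbol x_{t-1})$. A temporal causal graph $\mathcal G$ has lagged edges and an acyclic set of instantaneous edges. The set $\mathbf{Pa}^i_{\mathcal G}$ contains both kinds of parents of $x^i_t$. Subscripts $x,y$ on functions denote partial derivatives, and $\mathbb R(x,y)$ is the field of rational functions.

**Definition 2.1 (Rational and spline mechanisms).** A function $\ell(y;\boldsymbol s)$, with $y\in\mathbb R$ and parent vector $\boldsymbol s\in\mathbb R^k$, is a *rational mechanism* if it satisfies (R1) and (R2).

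- **(R1)** Each $\ell(\cdot;\boldsymbol s)$ is a differentiable bijection of $\mathbb R$ with $\ell_y>0$. Both $\ell$ and $\ell_y$ are jointly continuous.
- **(R2)** There are continuous knots $\kappa_1(\boldsymbol s)\le\dots\le\kappa_M(\boldsymbol s)$ that cut $\mathbb R$ into *bins*. On each bin, $\ell(\cdot;\boldsymbol s)$ is a rational function, of degree bounded independently of $\boldsymbol s$.

It is a *spline mechanism* if it also satisfies (R3).

- **(R3)** There are $B>0$ and continuous functions $f$ and $g>0$ such that $\ell=(y-f(\boldsymbol s))/g(\boldsymbol s)$ whenever $|y-f(\boldsymbol s)|\ge Bg(\boldsymbol s)$. We call $g$ the *tail scale*.

The associated conditional density is $k(y\mid\boldsymbol s)=\varphi(\ell)\,\ell_y$. It determines $\ell$, and it is Gaussian exactly when $\ell$ is affine in $y$.

A *spline SEM* consists of a graph $\mathcal G$ and spline mechanisms $\ell^i$ with

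$$\ell^i\big(x^i_t;\mathbf{Pa}^i_{\mathcal G}\big)=n^i_t,\qquad n^i_t\overset{\text{iid}}{\sim}\mathcal N(0,1).\tag{1}$$

Its transition density is $p(\boldsymbol x_t\mid\boldsymbol x_{<t})=\prod_i k^i$. We assume causal minimality: $\ell^i$ really depends on each parent. The SEM has a *common scale* if all $g^i$ equal one constant $\sigma$.

The heteroscedastic likelihood of [1, Section 3.2] takes $\ell=S(y-f(\boldsymbol s);\boldsymbol s)$. Here $S$ is the rational-quadratic spline of [2], which is the identity outside $[-B,B]$. This is a spline SEM with common scale $1$. The scale refers only to the tails: inside the box, the variance, skewness and number of modes may all depend on the parents. Definition 2.1 also covers stacks of such splines, an additional affine layer, and all Gaussian location-scale models.

**Definition 2.2 (Gaussian edge).** An instantaneous edge $j\to i$ is *Gaussian* if, at every value of the other parents of $i$, the mechanism $\ell^i$ is either independent of $x^j_t$ or affine in $x^i_t$ for all $x^j_t$.

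For instance, if $k^i$ is non-Gaussian on a dense set of parent values, then no edge into $i$ is Gaussian.

## 3 Identifiability results

We first state the result for a stationary MTS and its consequence for several regimes. We then give the two bivariate theorems behind it. All proofs are in Appendix B.

**Theorem 3.1 (Identifiability of spline SEMs).** *Consider two spline SEMs with the same transition density. Their bins, degrees and boxes may differ. Assume that either*

*(a) each of them has a common scale, or*

*(b) the first has no Gaussian instantaneous edge.*

*Then they have the same mechanisms and the same temporal causal graph.*

Part (a) answers our question. It contains the equal-variance theorem of [7] as the case of linear mechanisms. It also covers edges with $f^i\equiv0$, which act only inside the box and are invisible in the tails. The hypothesis in (b) cannot simply be dropped, since a linear Gaussian edge is reversible.

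In the multi-regime SEM of [1], the time axis is partitioned into sets $\mathcal I_1,\dots,\mathcal I_K$, with a different SEM on each.

**Corollary 3.2 (Identifiability with multiple regimes).** *Let every regime be a spline SEM, and let the initial $L$ observations have a positive density. Assume that all regimes of the true and candidate models have a common scale, or that no true regime has a Gaussian instantaneous edge. Then the law of the MTS determines $K$, the partition, the graphs and the mechanisms, up to relabelling.*

The next theorem makes no assumption on the tails. It therefore also covers, for example, monotone polynomial flows.

**Theorem 3.3 (Reversible rational flows).** *Let $u(x)$ and $w(y)$ be rational mechanisms without parents. Let $v(x,y)$ be a rational mechanism for $y$ given $x$, and $z(x,y)$ one for $x$ given $y$. Then*

$$\varphi(u)u'\,\varphi(v)v_y=\varphi(w)w'\,\varphi(z)z_x\quad\text{on }\mathbb R^2$$

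*if and only if there is a constant $\rho\in(-1,1)$ with*

$$v=\frac{w-\rho u}{\sqrt{1-\rho^2}},\qquad z=\frac{u-\rho w}{\sqrt{1-\rho^2}}.$$

*In particular, a rational flow is reversible only if its copula is Gaussian.*

In a larger graph, conditioning on the other variables destroys the form of the marginals. We therefore need a version with arbitrary marginals.

**Theorem 3.4 (Compatible spline conditionals).** *Let $v$ and $z$ be spline mechanisms for $y$ given $x$ and for $x$ given $y$. Suppose that an integrable function $p$ satisfies*

$$p(x,y)=m(x)\,\varphi(v)v_y=\tilde m(y)\,\varphi(z)z_x\tag{2}$$

*with $m,\tilde m$ positive and continuous. Then either $p$ is a product, or both conditionals are Gaussian. In the second case, if the tail scales are constant, $p$ is proportional to a bivariate Gaussian density.*

The last two results show that identifiability comes from the algebraic form of the flow, not from a lack of expressive power. The first is a routine form of the universality of spline flows.

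**Proposition 3.5 (Density).** *For every order of $d$ variables, the rational-quadratic spline SEMs with common scale $1$ that follow this order are dense, in $L^1$, in the set of all densities on $\mathbb R^d$.*

**Proposition 3.6 (The orientation of the spline matters).** *There is a function $T(n;s)$ that satisfies (R1)–(R3) in $n$, with $f=0$, $g=1$ and degree at most $9$, and a dependent pair $(X,Y)$ such that*

$$Y=T(N;X)\quad\text{and}\quad X=T(N';Y).$$

*Here $(X,N)$ and $(Y,N')$ are both pairs of independent standard normal variables.*

## 4 Conclusion

Spline hypernetworks may depend on instantaneous parents without loss of identifiability. For each order the resulting class is dense, yet classes with different graphs and a common scale never share a distribution. Universal approximation is thus compatible with identifiability of the causal order, because approximating a density is weaker than representing it.

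## References

[1] A. Rahmani, P. Frossard. Flow based approach for dynamic temporal causal models with non-Gaussian or heteroscedastic noises. NeurIPS 2025. arXiv:2506.17065.

[2] C. Durkan, A. Bekasov, I. Murray, G. Papamakarios. Neural spline flows. NeurIPS 2019.

[3] I. Khemakhem, R. Monti, R. Leech, A. Hyvärinen. Causal autoregressive flows. AISTATS 2021.

[4] A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12, 1999.

[5] W. Gong, J. Jennings, C. Zhang, N. Pawlowski. Rhino: deep causal temporal relationship learning with history-dependent noise. ICLR 2023.

[6] J. Peters, J. Mooij, D. Janzing, B. Schölkopf. Causal discovery with continuous additive noise models. *JMLR* 15, 2014.

[7] J. Peters, P. Bühlmann. Identifiability of Gaussian structural equation models with equal error variances. *Biometrika* 101, 2014.

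[8] A. Immer et al. On the identifiability and estimation of causal location-scale noise models. ICML 2023.

[9] X. Xia, L. Chen, Y. Hu, C. Li. Learning a directed acyclic graph with additive heteroscedastic errors. arXiv:2605.26515.

[10] J. Bodik, V. Chavez-Demoulin. Identifiability of causal graphs under nonadditive conditionally parametric causal models. arXiv:2303.15376.

[11] J. Xi, H. Dance, P. Orbanz, B. Bloem-Reddy. Distinguishing cause from effect with causal velocity models. ICML 2025.

[12] R. Hulsman, C. Balsells-Rodas, S. Magliacane. Identifiable Markov switching models with instantaneous effects and exponential families. arXiv:2606.02231.

[13] B. Arnold, E. Castillo, J. M. Sarabia. Conditionally specified distributions: an introduction. *Statistical Science* 16, 2001.

[14] J. Saint Raymond. Fonctions séparément analytiques. *Annales de l'Institut Fourier* 40, 1990.

[15] A. Schinzel. *Polynomials with Special Regard to Reducibility*. Cambridge University Press, 2000.

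[16] M. Bronstein. *Symbolic Integration I*. Springer, 1997.

## Appendix A. Limitations

Our results concern exact equality of distributions. By Proposition 3.5, a wrong order fits arbitrarily well as the box, the number of bins and the hypernetwork grow. No uniform finite-sample guarantee is possible over the whole class.

We take the spline to map the residual to the Gaussian, as written in [1]. Some implementations use the opposite orientation. Linear-rational splines are covered either way, because their inverses are of the same type. Inverses of rational-quadratic splines are not covered, and Proposition 3.6 does not settle them.

Corollary 3.2 treats a deterministic partition. For the softmax mixture of [1, Theorem 4.3], Theorem 3.1 supplies identifiability of the components, but the linear independence assumed there remains a separate hypothesis.

## Appendix B. Proofs of the theoretical results

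### B.1 Classical tools

- **(F1)** A function on an open subset of $\mathbb R^2$ that is real-analytic in each variable separately is real-analytic on some nonempty open subset [14].
- **(F2)** (Lüroth, Bertini; see [15].) Let $U\in\mathbb C(x,y)$ be nonconstant. The algebraic closure of $\mathbb C(U)$ in $\mathbb C(x,y)$ is $\mathbb C(\chi)$, for a rational function $\chi$ with irreducible generic fibres.
- **(F3)** Let $\mathbb K$ be a field of characteristic zero. If all residues of $G\in\mathbb K(y)$ are integers, then $G=R_y+S_y/S$ with $R,S\in\mathbb K(y)$ [16, Chapter 2].
- **(F4)** If $R$ and $S\neq0$ are rational functions of one variable, then $Se^R$ on an interval determines $R$ up to an additive constant. Indeed, $R'$ has no residues, while $S'/S$ has a nonzero residue unless $S$ is constant.

### B.2 Splitting the density

In this subsection $v$ and $z$ are rational mechanisms satisfying (2). The *knot curves* are the graphs $y=\kappa_k(x)$ for $v$ and $x=\tilde\kappa_k(y)$ for $z$. A *cell* is a bounded open rectangle that meets no knot curve. The union of the cells is dense.

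**Lemma B.1.** *A continuous function on $\mathbb R^2$ that is constant on every cell is constant.*

*Proof.* Take an open rectangle that misses the knot curves of $v$. Each horizontal segment in it meets those of $z$ in finitely many points, so the function is constant on the segment. The segment meets a cell, so this value is locally constant in $y$. Hence the function is locally constant off the knot curves of $v$. Repeating the argument with vertical lines proves the lemma. ∎

**Lemma B.2.** *There are continuous functions $\gamma(x)$ and $\tilde\gamma(y)$ such that, with $\mu=me^{\gamma/2}$ and $\tilde\mu=\tilde me^{\tilde\gamma/2}$,*

$$U:=v^2+\gamma=z^2+\tilde\gamma,\qquad J:=\mu v_y=\tilde\mu z_x\qquad\text{on }\mathbb R^2.\tag{3}$$

*On every cell, $U,J,\gamma,\tilde\gamma,\mu^2$ and $\tilde\mu^2$ are rational functions.*

*Proof.* **Joint rationality.** Fix a cell and put $F=\log p$. By (F1), $F$ is analytic on a subrectangle $I\times I'$, which we shrink as needed. Let $\mathbb K$ be the field of quotients of analytic functions on $I$.

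For each $x$, the function $F_y=-vv_y+v_{yy}/v_y$ is rational in $y$, of degree at most some fixed $N$. So the functions $y^j$ and $y^jF_y$, for $0\le j\le N$, have zero Wronskian in $y$. They are therefore linearly dependent over $\mathbb K$, which gives $F_y\in\mathbb K(y)$.

The residues of $F_y$ are the roots of a monic polynomial over $\mathbb K$. For all but countably many $x$, this polynomial specializes to one whose roots are residues of $F_y(x,\cdot)$, and these are integers. One such specialization occurs for uncountably many $x$, so it equals the polynomial itself. By (F3),

$$F=R+\log|S|+\alpha(x),\qquad R,S\in\mathbb K(y),\tag{4}$$

with $\alpha$ analytic. Hence $F_x\in\mathbb K(y)$.

Write $F_x$ in lowest terms with a monic denominator. Its coefficients are the unique solution of a linear system, obtained by interpolating at sufficiently many generic values $y_j$. The entries of this system lie in $\mathbb R(x)$, because each $F_x(\cdot,y_j)$ is rational. So $F_x\in\mathbb R(x,y)$, and by symmetry $F_y\in\mathbb R(x,y)$.

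Applying (F3) over $\mathbb R(x)$ now gives (4) with $R,S\in\mathbb R(x,y)$. Fixing $y$ shows that $e^\alpha$ is a rational function times the exponential of a rational function. Absorbing it, we obtain

$$p=(2\pi)^{-1/2}Je^{-U/2},\qquad U,J\in\mathbb R(x,y),$$

on a subrectangle. By (F4), this identity extends along vertical segments and then along horizontal ones. It thus holds on the whole cell, off an algebraic curve.

**The identities on a cell.** Compare this with (2) and use (F4). For all but finitely many $x$ we get $U=v^2+\gamma(x)$ and $J=\mu(x)v_y$, where $\mu=me^{\gamma/2}$. Therefore

$$U_y^2/(4J^2)=\mu^{-2}(U-\gamma).$$

Differentiating in $y$ shows that $\mu^2$ is rational, and then so is $\gamma$. The same holds for $\tilde\mu^2$ and $\tilde\gamma$. Since $\tilde\gamma-\gamma=v^2-z^2$ is bounded on the cell, $\gamma$ and $\tilde\gamma$ have no poles on its closed sides. By continuity, (3) holds on the entire cell.

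**Gluing.** Since $m^2=\mu^2e^{-\gamma}$, fact (F4) shows that $\gamma'$ depends only on $m$ and not on the cell.

Fix $x_0$. Choose $y_0$ that is not a knot of $v(x_0,\cdot)$, and such that each $\tilde\kappa_k-x_0$ is either nonzero at $y_0$ or identically zero near $y_0$. Only a nowhere dense set of $y_0$ is excluded. Small rectangles just to the left and to the right of $(x_0,y_0)$ are then cells.

So $\gamma'$ is defined off a discrete set and is locally bounded. Let $\gamma$ be a continuous primitive, and define $\tilde\gamma$ likewise. By Lemma B.1, $v^2+\gamma-z^2-\tilde\gamma$ is constant, and we normalize it to zero. The second identity in (3) then follows from (2). ∎

### B.3 Proof of Theorem 3.3

**Lemma B.3.** *Let $u\in\mathbb R(x)$ and $w\in\mathbb R(y)$ be nonconstant. Let $v,z\in\mathbb R(x,y)$ satisfy*

$$U:=u^2+v^2=z^2+w^2,\qquad u'v_y=w'z_x\not\equiv0.$$

*Then $\lambda=(u+iv)/(z+iw)$ is constant.*

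*Proof of the lemma.* Write $\lambda=C-i\rho$, so that $C^2+\rho^2=1$. Taking real and imaginary parts gives

$$Cv=w-\rho u,\qquad Cz=u-\rho w,\qquad \tau:=C^2U=u^2-2\rho uw+w^2.\tag{5}$$

Here $C\not\equiv0$ because $w\ne\pm u$, and $U$ is nonconstant.

We have $dU\wedge d\log(u+iv)=2i\,du\wedge dv$, and similarly for $z+iw$. The hypothesis says that $du\wedge dv=dz\wedge dw$, so $dU\wedge d\lambda=0$. By (F2), $U,\rho$ and $\tau$ are rational functions of a single $\chi\in\mathbb C(x,y)$.

Suppose that $\rho$ is nonconstant. Put $\theta=-\dot\tau/\dot\rho$, where dots denote derivatives in $\chi$. Differentiating the last identity of (5) gives

$$2(u-\rho w)u'=\dot\rho\,(2uw-\theta)\chi_x,\qquad 2(w-\rho u)w'=\dot\rho\,(2uw-\theta)\chi_y.\tag{6}$$

**The function $\theta$ is constant.** Suppose not. For a generic value of $\chi$, the equation $u^2-2\rho uw+w^2=\tau$ defines an irreducible conic in the $(u,w)$-plane. The corresponding fibre of $\chi$ in $\mathbb P^1\times\mathbb P^1$ is mapped onto the closure of this conic by the finite map $(u,w)$. The conic contains a finite point with $2uw=\theta$, since $(u\pm w)^2=\tau+\rho\theta\pm\theta$ is solvable over $\mathbb C$.

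As $\chi$ varies, we obtain infinitely many points. Hence there is an irreducible curve $\Delta$ on which $2uw=\theta(\chi)$ and $\chi$ is nonconstant. After Möbius changes of $x$ and $y$, its generic point is finite. By (6), we have $(u-\rho w)u'=(w-\rho u)w'=0$ on $\Delta$.

One of $u,w$ is nonconstant on $\Delta$, say $u$. Then $u=\rho w$ on $\Delta$, so $U=w^2$ by (5). Since $U$ is a nonconstant function of $\chi$, $w$ is nonconstant on $\Delta$ too. Thus $w=\rho u$. As $\rho^2\ne1$ generically on $\Delta$, we get $u=w=0$, a contradiction.

**Conclusion.** We now have $\tau=c-\theta\rho$ with constants $c$ and $\theta$. So $\rho=(u^2+w^2-c)/(2uw-\theta)$, and

$$C^2(2uw-\theta)^2=\big((u+w)^2-c-\theta\big)\big(c-\theta-(u-w)^2\big).$$

If $c+\theta\ne0$, the right side vanishes to order exactly one along each component of the curve $u(x)+w(y)=\sqrt{c+\theta}$. This is impossible for a square. So $c+\theta=0$, and likewise $c-\theta=0$. Then $\tau=0$, contradicting $C^2U\not\equiv0$. Hence $\rho$ is constant, and so is $\lambda$. ∎

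*Proof of the theorem.* The "if" part is the symmetry of the bivariate normal density. For the converse, add the knots of $u$ and $w$ to the knot curves, and apply Lemma B.2 with $m=\varphi(u)u'$ and $\tilde m=\varphi(w)w'$.

By (F4) and continuity, $\gamma-u^2$ and $\tilde\gamma-w^2$ are constants. They are equal, because $u^2+v^2$ and $z^2+w^2$ both have minimum $0$. Hence $u^2+v^2=z^2+w^2$ and $u'v_y=w'z_x$.

On each cell, $v=\mu U_y/(2J)$ is rational, since $\mu$ is a multiple of $u'$. The same holds for $z$. By Lemma B.3 and (5), $\lambda$ is constant on each cell, with $C=w'/v_y>0$. By Lemma B.1, $C$ is globally constant.

So $\lambda$ takes at most two values. It is continuous on the plane minus the single point where $u=v=0$, and is therefore constant. Now (5) is the claim. ∎

### B.4 Proof of Theorem 3.4

Normalize $p$ so that $m$ and $\tilde m$ are its marginal densities. Write the two tails as

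$$v_0=a(x)\,(y-f(x)),\qquad z_0=b(y)\,(x-h(y)).$$

For a large enough $B$, we have $v=v_0$ wherever $|v|\ge B$ or $|v_0|\ge B$, and likewise for $z$. With the notation of Lemma B.2, set

$$P=v_0^2+\gamma,\qquad \tilde P=z_0^2+\tilde\gamma,\qquad \xi(x)=\int_0^x\mu a.$$

**The tails.** For each $n$ there is $y_n$ such that $v=v_0$ on $[-n,n]\times[y_n,\infty)$. On this set, (3) gives $z=\xi(x)/\tilde\mu(y)+z(0,y)$ and $P=z^2+\tilde\gamma$. Hence

$$P(x,y)=\alpha(y)\xi^2+2\beta(y)\xi+P(0,y),\qquad z=(\alpha\xi+\beta)/\sqrt\alpha,\tag{7}$$

where $\alpha=\tilde\mu^{-2}$ and $\beta=z(0,y)/\tilde\mu$.

The function $P$ is quadratic in $y$. Evaluating at $x=\pm1$ shows that, for $y\ge y_1$, $\alpha$ and $\beta$ are polynomials of degree at most two. With these polynomials, the first identity in (7) holds on all of $\mathbb R^2$. It shows that $(\alpha,\beta)$ is constant exactly when $(a,f)$ is constant.

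Suppose that $(a,f)$ is not constant, and let $e=\max(\deg\alpha,\deg\beta)\ge1$. For all $x$ but at most one, $\alpha\xi(x)+\beta$ has degree $e$, while $\sqrt\alpha=O(y^{e/2})$. So $|z(x,y)|\to\infty$ as $y\to\infty$.

At any three such values of $x$ and for large $y$, we thus have $(\alpha\xi+\beta)/\sqrt\alpha=z_0$. It follows that $\xi$ is affine, and that this equality holds for all $x$ when $y$ is large. In particular $(b,h)$ is not constant. Moreover, $P=\tilde P$ and $\tilde\mu b=\mu a$ for large $y$.

The same argument applies with the variables exchanged. Therefore one of the following holds.

1. The functions $a,f,b,h$ are all constant.
2. $P=\tilde P$ is a polynomial of degree at most two in each variable, and $\mu a=\tilde\mu b$ is constant.

In the second situation, $a^2$ and $b^2$ are positive polynomials of degree at most two. Their quadratic coefficients both equal the coefficient of $x^2y^2$ in $P$. So they are both constant or both quadratic. This leaves three cases.

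**Case 1: constant tails.** Fix $y_0$ so large that $v$ and $v_y$ do not depend on $x$ at $y=y_0$. By (2), $m=\varphi(u)u'$ with $u=z(\cdot,y_0)$. Likewise $\tilde m=\varphi(w)w'$ for a rational mechanism $w$.

Theorem 3.3 gives $v=(w-\rho u)/\sqrt{1-\rho^2}$. Since $v(\cdot,y_0)$ is constant, $\rho=0$ and $p$ is a product.

**Case 2: $P=\tilde P$ with $a$ and $b$ constant.** Here $P$ has total degree two. So $\gamma$ is a polynomial of degree at most two, and $\mu$ is constant. The integrable function $m=\mu e^{-\gamma/2}$ is therefore a Gaussian density, and so is $\tilde m$. By Theorem 3.3, $p$ is bivariate Gaussian.

**Case 3: $P=\tilde P$ with $a^2$ and $b^2$ quadratic.** The function $\gamma$ is rational, and $a^2\gamma$ is a polynomial of degree at most four. The density $m$ is a multiple of $e^{-\gamma/2}/a$, and $a=O(|x|)$. Integrability forces $\gamma\to+\infty$ as $|x|\to\infty$. The same holds for $\tilde\gamma$.

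We prove that $v=v_0$ by descending through the bins. It holds on the top bin. Assume that it holds for $y\ge\kappa_k(x)$, and take a cell in the bin just below.

On this cell, $av=a\mu U_y/(2J)$ is rational, and so is $bz$. Hence

$$\epsilon=(v-v_0)/a,\qquad \delta=(z-z_0)/b$$

are rational. From now on we regard $U,av,bz,\epsilon,\delta$ as elements of $\mathbb R(x,y)$. By (3), $j:=v_y/a=z_x/b$ is not identically zero, and

$$\epsilon_y=\delta_x=j-1,\qquad U-P=\epsilon(P_y+a^2\epsilon)=\delta(P_x+b^2\delta),\tag{8}$$

$$U_y=2j\,av,\qquad U_x=2j\,bz.\tag{9}$$

It suffices to show that $\epsilon\equiv0$.

*Level curves of $U$.* Put $q_E(x)=a^2(E-\gamma)$ and $\tilde q_E(y)=b^2(E-\tilde\gamma)$. For generic $E\in\mathbb C$ these are quartics with simple roots, because $a^2$ and $b^2$ have simple roots.

On the curve $P=E$ we have $(P_y/2)^2=q_E(x)$ and $(P_x/2)^2=\tilde q_E(y)$. This curve therefore has genus one, and $2\,dx/P_y=-2\,dy/P_x$ is a holomorphic differential on it. So there are elliptic functions $X,Y$ of order two, with a common lattice, such that $X'^2=q_E(X)$ and $Y'^2=\tilde q_E(Y)$.

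On the curve $U=E$ we have $(av)^2=q_E(x)$ and $(bz)^2=\tilde q_E(y)$. By (9), it satisfies Euler's equation

$$\frac{dx^2}{q_E(x)}=\frac{dy^2}{\tilde q_E(y)}.$$

For generic $E$, no component of this curve is vertical or horizontal. Parametrize a component locally by $x=X(t)$. Then $y=Y(\pm t+t_0)$ for some $t_0$. The component is thus the image of the torus, and it has at most two points over a generic $x$.

*A degree bound.* By (F2), write $U=\psi(\chi)$, where $\chi$ has irreducible generic fibres. By the previous step, $\chi$ has degree at most two in $y$.

Fix a generic $x$. Then $\gamma(x)$ has $\deg\psi$ distinct preimages under $\psi$, all unramified. The function $\psi(\chi(x,\cdot))-\gamma(x)=v(x,\cdot)^2$ has only multiple zeros on $\mathbb P^1$. So each of these preimages is a critical value of $\chi(x,\cdot)$.

A map of degree at most two has at most two critical values, so $\deg\psi\le2$. Hence $v$ has degree at most two in $y$, and $\epsilon$ has degree at most three in $y$.

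*Tangency is impossible.* Suppose that $\epsilon\not\equiv0$. Since $v$ is $C^1$ in $y$, $\epsilon(x,\cdot)$ has a multiple zero at $\kappa_k(x)$ for infinitely many $x$. The numerator of $\epsilon$ in $\mathbb R(x)[y]$ therefore has a multiple root. Its degree is at most three, so this root is unique and is some $r\in\mathbb R(x)$.

Let $\Gamma$ be the curve $y=r(x)$, and expand $\epsilon=c_1(x)(y-r)^{k_1}+\cdots$ with $k_1\ge2$. By (8), we have $j=1$ and $U_x=P_x$ on $\Gamma$. By (9), $bz=P_x/2=bz_0$ on $\Gamma$. So $\delta=c_2(x)(y-r)^{k_2}+\cdots$ with $k_2\ge1$.

Now use $\delta_x=\epsilon_y$. If $r'\not\equiv0$, it gives $k_1=k_2$ and $c_1=-r'c_2$. If $r'\equiv0$, it gives $k_2<k_1$. In both cases $\epsilon/\delta=-r'$ on $\Gamma$.

Dividing the last equality in (8) by $\delta$ gives $P_x+r'P_y=0$ on $\Gamma$. So the rational function $P(x,r(x))$ is constant. This contradicts $P(x,r(x))\ge\gamma(x)\to\infty$.

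Hence $v=v_0$ on every cell of the bin, and on the whole bin by continuity. By induction, $v=v_0$ everywhere. Then $z_x=b$, so both conditionals are Gaussian.

Finally, constant tail scales exclude Case 3. This proves the last assertion of the theorem. ∎

### B.5 Proof of Theorem 3.1 and Corollary 3.2

We use induction on the number of variables and drop the index $t$. Tildes refer to the second SEM. In case (a), we may assume by symmetry that $\tilde\sigma\le\sigma$. Choose a topological order for each SEM, and write $\prec$ for that of the second.

Let $y$ be the last variable of the first order. Let $x$ be the $\prec$-last variable among $y$ and its instantaneous parents in the first graph. Integrate out all variables after $x$ in the order $\prec$. The factor $k^y$ does not involve them, so

$$m\,k^y=\prod_{i\preceq x}\tilde k^i,\tag{10}$$

where $m$ does not depend on $y$. As a ratio of positive continuous functions, $m$ is positive and continuous.

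**Disagreement on the last variable.** Suppose that $x\ne y$. Let $\boldsymbol s$ collect the history and the remaining variables other than $x$ and $y$. For fixed $\boldsymbol s$, equation (10) has the form (2), with $\tilde m=\prod_{i\prec x}\tilde k^i$.

Call $\boldsymbol s$ *good* if (10) is integrable in $(x,y)$. By Fubini's theorem, almost every $\boldsymbol s$ is good. Let $O$ be the set of $\boldsymbol s$ at which $k^y$ varies with $x$. It is open, and it is nonempty by minimality.

In case (b), consider the $\boldsymbol s\in O$ at which $\ell^y$ is non-affine in $y$ for some $x$. They form a nonempty open set, because the edge $x\to y$ is not Gaussian. A good point of this set contradicts Theorem 3.4.

In case (a), Theorem 3.4 shows that for good $\boldsymbol s\in O$, the function (10) is proportional to a correlated bivariate Gaussian density. The conditional variance of $y$ is $\sigma^2$. So $\tilde m(\cdot\,;\boldsymbol s)$ is proportional to a Gaussian density of variance strictly greater than $\tilde\sigma^2$.

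Write $\boldsymbol s=(\boldsymbol s_0,\boldsymbol s_1)$, where $\boldsymbol s_1$ lists the variables strictly between $y$ and $x$ in the order $\prec$. Fix $\boldsymbol s_0$ such that a set of $\boldsymbol s_1$ of positive measure gives good points of $O$. If $\boldsymbol s_1$ is empty, take any good point of $O$ and omit the integrals below. By (R3), for large $y$,

$$\int\tilde m\,d\boldsymbol s_1=\prod_{i\preceq y}\tilde k^i=c\,e^{-(y-\tilde f)^2/2\tilde\sigma^2},$$

where $c$ and $\tilde f$ depend only on $\boldsymbol s_0$. But $\tilde m\,e^{(y-\tilde f)^2/2\tilde\sigma^2}\to\infty$ as $y\to\infty$, on that set of positive measure. Fatou's lemma gives a contradiction.

**Removing the last variable.** We have shown that $x=y$. Both $k^y$ and $\tilde k^y$ integrate to one in $y$, so (10) gives $k^y=\tilde k^y$. Cancelling this factor in the full transition density yields

$$\prod_{i\ne y}k^i=\prod_{i\ne y}\tilde k^i.$$

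The left side does not depend on $y$. For each fixed $y$, the right side is an autoregressive factorization of a density in the other variables, and a density determines such factors. So no $\tilde k^i$ with $i\ne y$ depends on $y$.

Removing $y$ leaves two spline SEMs that satisfy the same hypotheses. By induction, all conditional densities agree. Hence so do the mechanisms and, by minimality, the graphs. ∎

For Corollary 3.2, every history has a positive density. The law of the MTS therefore determines the continuous transition density at each time. By Theorem 3.1, it determines the SEM in force at that time. Two times belong to the same regime exactly when these SEMs coincide. ∎

### B.6 Proof of Propositions 3.5 and 3.6

*Proof of Proposition 3.5.* Finite Gaussian mixtures are dense in $L^1$ among densities, so take one as the target. In the given order, compose each conditional distribution function with the normal quantile function. This gives smooth maps $\ell(y;\boldsymbol s)$ with $\ell_y>0$.

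For each $n$, first replace $\boldsymbol s$ by its projection onto a cube $[-n,n]^k$. Interpolate $\ell$ and $\ell_y$ on $[-n,n]$ by the rational-quadratic spline of [2], with mesh $1/n$. Choose $B_n>n$ larger than all interpolated values in absolute value. Join the spline to the identity at $\pm B_n$ by two further bins. The result is a spline mechanism with $f=0$ and $g=1$.

Consider a bin with secant slope $s$ and end slopes $\delta_0,\delta_1$. At relative position $\zeta\in[0,1]$, the spline has derivative

$$\frac{s^2\left[\delta_1\zeta^2+2s\zeta(1-\zeta)+\delta_0(1-\zeta)^2\right]}{\left[s+(\delta_0+\delta_1-2s)\zeta(1-\zeta)\right]^2}.$$

For fixed $(y,\boldsymbol s)$, all three slopes tend to $\ell_y(y;\boldsymbol s)$. So the splines and their derivatives converge pointwise, and hence so do the joint densities. Scheffé's lemma gives convergence in $L^1$. ∎

*Proof of Proposition 3.6.* Let $\vartheta(E)=2\arctan\big(\varepsilon(1-E)_+^2\big)$, and define

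$$T(n;s)=n\cos\vartheta(n^2+s^2)+s\sin\vartheta(n^2+s^2).$$

This function is $C^1$, and $\partial_nT>0$ for small $\varepsilon>0$. It equals $n$ outside the knots $\pm\sqrt{(1-s^2)_+}$. Between them it is rational in $n$, of degree at most $9$.

Let $(X,N)$ be a pair of independent standard normal variables. Rotate it by the angle $\vartheta(X^2+N^2)$, and call the result $(N',Y)$. This map preserves area and radius, so $N'$ and $Y$ are again independent and standard normal. By construction, $Y=T(N;X)$. Inverting the rotation gives $X=T(N';Y)$.

The conditional median of $Y$ given $X=x$ is $x\sin\vartheta(x^2)$, which is not constant. So $X$ and $Y$ are dependent. ∎
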